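# Rate exponents for a class of index models: The cost of a disconnected support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fosgerau and Kristensen (2021) identify additive index models when the support of the index is connected. We determine what is lost in estimation when it is not. We study random utility models, with any number of alternatives, whose error is the sum of a logit term and a term with unrestricted distribution. The special regressors have densities bounded away from zero on bounded convex sets, and the other regressors and the controls form finitely many linked cells. The optimal local rate for the index is $n^{-(1-\tau)/2+o(1)}$, where $\tau$ is the level at which the sublevel sets of an extremal function join up the pieces of the support. Least squares attains this exponent. Root-$n$ estimation is possible under connectedness, while every gap that cannot be bypassed costs a power of $n$. With a normal term in place of the logit term, gaps do not affect the exponent.

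**Keywords:** Minimax lower bound, Discrete choice, Mixed logit, Index model, Connectedness.

## 1. Introduction

We derive sharp bounds on the rate exponent in models of the form
$$\Pi(w,x,z)=\Lambda\big(g(w)+h(x),z\big),\tag{1.1}$$
where
$$\Lambda(a,z)=\int L(a+\xi)\,\mu_z(d\xi).\tag{1.2}$$
Here $\Pi$ collects the probabilities of $J\ge1$ inside alternatives, given special regressors $W$, other regressors $X$ and controls $Z$. The function $g$ and the kernel $L$, for instance the logit formula, are known. The function $h$ and the distributions $\mu_z$ on $\mathbb R^J$ are unknown. Throughout, $(X,Z)$ takes finitely many values and $g(W)$ has bounded convex conditional supports.

Fosgerau and Kristensen (2021), henceforth FK, identify (1.1) for a general injective $\Lambda$. Their central condition is that the support of the index $g(W)+h(X)$ given $Z$ is connected. Because they need no large support, they expect estimators to escape the irregular behaviour described by Khan and Tamer (2010), but they leave estimation open. In the submodel (1.2) their condition looks dispensable: $\Lambda$ is analytic, so $h$ is identified however far apart the pieces of the support lie. Our three contributions show how much of this improvement survives in estimation.

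First, we find the exact rate exponent for the logit kernel. It equals $(1-\tau)/2$, where $\tau\in[0,1)$ measures how far the support must be thickened, in the complex domain, before FK's chaining argument goes through. The result holds at every parameter value and for every $J$, and it covers both $h(x)$ and counterfactual choice probabilities.

Second, we show that with this kernel FK's condition is essentially the boundary of root-$n$ estimation. The exponent for $h(x)$ is $1/2$ if and only if a chain of intersecting closed supports joins $x$ to the point of normalization. If the open supports overlap, as they do under FK's assumptions, the rate $n^{-1/2}$ itself is attainable. Across a gap, the exponent is exponentially small in the width of the gap, however large the supports are.

Third, we compute examples. In a binary logit model with two supports of equal length, the exponent is a ratio of elliptic integrals. With a probit kernel it is $1/2$ whatever the gaps.

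Rates are understood in the following local sense. Write $\theta=(h,(\mu_z))$, and let $\theta_n\to\theta$ mean that $h_n\to h$ and that each $\mu_{n,z}\to\mu_z$ in total variation.

**Definition 1.** An exponent $\gamma$ is *attainable* for a functional $\psi$ at $\theta$ if there are estimators such that $\hat\psi_n-\psi(\theta_n)=O_P(n^{-\gamma})$ under $\theta_n$, for every sequence $\theta_n\to\theta$. The *optimal exponent* is the supremum of the attainable ones.

The proof has two parts. For attainability, we take two models that fit almost equally well and consider the change of coordinates that turns one into the other. On each piece of the support it is nearly a translation, so its Jacobian is nearly the identity on all pieces at once. We propagate this fact into the complex domain and integrate along the best path between the pieces. For the lower bound, we shift the pieces that are not yet joined to the point of normalization. We then hide the shift by changing $\mu_z$, which requires solving a $\bar\partial$-equation and a deconvolution problem.

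Identification through analyticity is not new. Iaria and Wang (2024) prove that mixed logit and mixed probit models are real analytic and discuss the consequences for identification and extrapolation; see also Fox et al. (2012). Kristensen and Zhu (2026) extend FK's identification results to rational inattention models. On estimation, Li, Zhang and Bing (2026) give error bounds for mixtures of logistic regressions, and Grigorian (2026) proves consistency in an additive index model with a known link. We know of no earlier optimal rate for $h$ under a disconnected support.

The closest quantitative results concern extrapolation. Demanet and Townsend (2019) and Trefethen (2020) show that an analytic function can be continued to a given point with an error that is a fractional power of the noise. The preprint *Extrapolation beyond overlap* (2027) obtains minimax rates governed by harmonic measure. Our unknown is instead the relative position of the observed pieces. The problem is therefore nonlinear, and its exponent is a mountain-pass value of an extremal function in $J$ complex variables. Section 5.2 shows that this exponent can be much larger than the one for extrapolating either piece to the middle of the gap.

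That the meeting of level sets limits approximation on disconnected planar sets goes back to J. L. Walsh (1935). The use of Hörmander's estimates to construct approximants is also a standard device.

Section 2 presents two examples and Section 3 the assumptions. Section 4 proves the general results, Section 5 applies them, and Section 6 concludes.

## 2. Two motivating examples

An agent chooses among alternatives $0,\dots,J$, with utilities $U_0=0$ and
$$U_j=g_j(W)+h_j(X)+\xi_j+\varepsilon_j,\qquad j=1,\dots,J.$$
Given $(W,X,Z)$, the vector $\xi$ has law $\mu_Z$. The vector $\varepsilon$ has a known law and is independent of $(W,X,Z,\xi)$. Put $M(a)=\max\{0,a_1,\dots,a_J\}$. If $\varepsilon$ has a density and a finite mean, then (1.1)–(1.2) hold with
$$L(a)=\nabla E\,M(a+\varepsilon).\tag{2.1}$$

### 2.1. Mixed logit

Let $\varepsilon_j=\varepsilon_j'-\varepsilon_0'$, where $\varepsilon_0',\dots,\varepsilon_J'$ are independent standard Gumbel variables. Then $L_j(a)=e^{a_j}/(1+\sum_ke^{a_k})$. This is the mixed logit model (McFadden and Train, 2000) with nonparametric random intercepts.

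In FK's willingness-to-pay application, $g_j(W)$ is minus the log price of good $j$. Suppose that two groups of consumers face the same narrow range of prices and differ substantially in their valuations. Their indices then occupy disjoint sets, and the difference in valuations is the quantity that must be estimated across the gap.

### 2.2. Mixed probit

Let $\varepsilon\sim N(0,\Sigma)$ with $\Sigma$ known and nonsingular. This model is identified for the same reason as the previous one, but gaps turn out to be much less costly in it.

## 3. General framework

We observe $n$ independent copies of $(Y,W,X,Z)$, where $Y\in\{0,1\}^J$ indicates the chosen inside alternative. The law of the regressors is fixed. The only restriction on $\theta$ is the normalization $h(x_0)=0$.

A *cell* is a support point of $(X,Z)$. A *chain to $x$* consists of values $x_0,x_1,\dots,x_m=x$ and $z_1,\dots,z_m$ such that $(x_{i-1},z_i)$ and $(x_i,z_i)$ are cells for every $i$.

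**Assumption 1.** There are finitely many cells, and there is a chain to every value of $X$. In cell $(x,z)$, the variable $g(W)$ has a density that vanishes outside a bounded open convex set $\mathcal G(x,z)\subset\mathbb R^J$ and is bounded away from zero on it.

Chains are necessary for identification, since otherwise a shift of $h$ can be absorbed by the $\mu_z$. They exist automatically when there are no controls. We write
$$\mathcal A(x,z)=\mathcal G(x,z)+h(x),\qquad K(x,z)=\overline{\mathcal A(x,z)},\qquad K(z)=\bigcup_xK(x,z).$$
FK require each $\bigcup_x\mathcal A(x,z)$ to be connected. We drop this requirement.

**Assumption 2.** The vector $\varepsilon$ has a positive density and a finite mean, and the Jacobian $DL$ is positive definite on $\mathbb R^J$. For some bounded open convex set $\Omega=-\Omega$ containing $0$, the function $L$ extends holomorphically to the tube $T=\mathbb R^J+i\Omega$ and is bounded on $sT$ for every $s\in(0,1)$.

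Every $\Lambda(\cdot,z)$ is then holomorphic on $T$, has a symmetric Jacobian that is positive definite on $\mathbb R^J$, and obeys the same bounds as $L$. If $\theta_n\to\theta$, then $\Lambda_n\to\Lambda$ uniformly on $sT$. The next assumption is used only for the lower bound. It ensures that $T$ has not been chosen too small.

**Assumption 3.** The characteristic function $\varphi$ of $\varepsilon$ is smooth and has no zeros. Let $\sigma(\lambda)=\sup_{y\in\Omega}\lambda\cdot y$. For each multi-index $k$ there is a constant $C$ such that
$$|\partial^k(1/\varphi)(\lambda)|\le C(1+|\lambda|)^Ce^{\sigma(\lambda)},\qquad\lambda\in\mathbb R^J.$$

An upper semicontinuous function is *plurisubharmonic* (psh) if it is subharmonic on complex lines. Examples are convex functions and $\log|f|$ for holomorphic, possibly vector-valued, $f$. We use the elementary properties in Klimek (1991, Chapter 2). The *relative extremal function* of a compact set $K\subset\mathbb R^J$ is
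$$\omega_K(\zeta)=\sup\{u(\zeta):u\text{ psh on }T,\ u\le1,\ u\le0\text{ on }K\}.\tag{3.1}$$
Put $\omega_z=\omega_{K(z)}$. As $t$ rises from 0 to 1, the sets $\{\omega_z<t\}$ grow from $K(z)$ to the whole tube.

**Definition 2.** Let $t\in(0,1)$.

- A value $x$ is *$t$-linked* if there is a chain to $x$ in which, for every $i$, the sets $K(x_{i-1},z_i)$ and $K(x_i,z_i)$ lie in the same connected component of $\{\omega_{z_i}<t\}$. In particular, $x_0$ is $t$-linked.
- A component of $\{\omega_z<t\}$ is *$t$-linked* if it contains $K(x,z)$ for some $t$-linked $x$.
- A pair $(a,z)$ with $a\in\mathbb R^J$ is *$t$-linked* if $a$ lies in such a component.

Let $\tau(x)$ and $\tau(a,z)$ be the infima of the levels $t$ at which $x$ and $(a,z)$ are $t$-linked.

These numbers do not depend on the $\mu_z$. They are less than one, because $T$ is path connected and, by Lemma 2 below, $\omega_z$ is continuous and less than one.

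Finally, let $\hat\theta$ be any measurable choice of parameter that minimizes $\sum_i|Y_i-\Pi(W_i,X_i,Z_i)|^2$ to within 1. This estimator uses no tuning parameter and no knowledge of the supports.

## 4. Main results

We write $\|\cdot\|$ for the $L^2$ norm under the law of the regressors. Constants never depend on $n$. The first two lemmas use standard arguments from potential theory, which we include because $T$ is unbounded. A *convex body* is a compact convex subset of $\mathbb R^J$ with nonempty interior.

**Lemma 1.** *Let $B$ be a convex body, $O\subset\mathbb C^J$ an open neighbourhood of $B$, and $\eta\in(0,1)$. There is a complex neighbourhood $O'$ of $B$ with the following properties.*

*(i) If $u$ is psh on $O$, $u\le1$, and $u\le0$ on $B$, then $u\le\eta$ on $O'$.*

*(ii) If $f_n$ are holomorphic and uniformly bounded on $O$, and $\|f_n\|_{L^2(B)}=O(r_n)$ with $0<r_n\to0$, then $f_n=O(r_n^{1-\eta})$ uniformly on $O'$.*

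**Proof.** (i) Take a thin ellipse around $[0,1]\subset\mathbb C$. The harmonic function with boundary values 0 on the segment and 1 on the ellipse is continuous, so it is at most $\eta/J$ near the segment. Applying the maximum principle in one coordinate at a time proves (i) for $[0,1]^J$, and hence for every parallelepiped. Each point of $B$ lies in a nondegenerate parallelepiped contained in $B$. Take the union of the resulting neighbourhoods.

(ii) For $m>J/2$ we have the interpolation inequality
$$\sup_B|f|\le C\|f\|_{H^m(B)}^{J/2m}\|f\|_{L^2(B)}^{1-J/2m}$$
(Adams and Fournier, 2003, Chapter 5). Cauchy's estimates bound the Sobolev norms of $f_n$. Taking $m$ large, we find $C$ with $|f_n|\le C$ on $O$ and $|f_n|\le Cr_n^{1-\eta/2}$ on $B$. Now apply (i), with $\eta/2$, to $1+\log(|f_n|/C)/\log r_n^{-(1-\eta/2)}$. ∎

Put $R=\sup_{y\in\Omega}|y|$ and
$$\underline\omega(d)=\frac2\pi\arccos\frac1{\cosh(\pi d/2R)},\qquad d\ge0.$$
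This function increases strictly from 0 towards 1.

**Lemma 2.** *Let $K$ be a finite union of convex bodies, $\omega=\omega_K$ and $s\in(0,1)$.*

*(i) The function $\omega$ is continuous and psh, vanishes on $K$, and satisfies $0\le\omega<1$.*

*(ii) We have $\omega(a+iy)\ge\underline\omega(\operatorname{dist}(a,K))$, and $\{\omega\le s\}$ is compact.*

*(iii) Suppose that $\log F$ is psh and $F\le C$ near $\{\omega\le s\}$, and that $F\le Cr$ on $K$, where $0<r<1$. Then $F\le Cr^{1-\omega/s}$ on $\{\omega<s\}$.*

**Proof.** (i) The upper semicontinuous regularization of $\omega$ is psh, and it vanishes on $K$ by Lemma 1(i). It is thus admissible in (3.1) and equals $\omega$. The maximum principle gives $\omega<1$. The norm $\|y\|_\Omega$ with unit ball $\Omega$ is also admissible, so
$$\omega(a+iy)\ge\|y\|_\Omega.\tag{4.1}$$

We next record a comparison principle. Let $O\supset K$ be open with $\overline O\subset T$. Let $u\le1$ be psh near $\overline O$, with $u\le0$ on $K$ and $u\le\omega$ on $\partial O$. The function equal to $\max(u,\omega)$ on $O$ and to $\omega$ elsewhere is admissible. Hence $u\le\omega$ on $O$.

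Following J. B. Walsh (1968), apply this with $O=(1-\eta)T$ and $u=\omega(\cdot+v)-\eta$. For all small $v\in\mathbb C^J$, the conditions hold by Lemma 1(i) and (4.1). Thus $\omega(\cdot+v)\le\omega+\eta$ on $O$, which proves continuity.

(ii) Fix $a\in\mathbb R^J$ and let $d=\operatorname{dist}(a,K)$. Let $\varrho(\zeta)$ be either square root of $\sum_j(\zeta_j-a_j)^2$. Then
$$2(\operatorname{Im}\varrho)^2=|\varrho^2|-\operatorname{Re}\varrho^2\le2|\operatorname{Im}\zeta|^2<2R^2.$$
Since $\cosh$ is even, $f=\cosh(\pi\varrho/2R)/\cosh(\pi d/2R)$ is holomorphic. It has positive real part on $T$ and maps $K$ into $[1,\infty)$.

On the right half-plane, $\frac2\pi\operatorname{Re}\arccos$ is harmonic with values in $(0,1)$ off $[1,\infty)$, and it extends continuously by zero to that ray. It is therefore subharmonic, and its composition with $f$ is admissible. As $0<f(a+iy)\le1/\cosh(\pi d/2R)$, the inequality follows. Together with (4.1), it gives compactness.

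(iii) Apply the comparison principle with $O=\{\omega<s\}$ and $u=s\{1+\log(F/C)/\log(1/r)\}$. ∎

We can now prove a quantitative counterpart of FK's relative identification argument.

**Lemma 3.** *Let Assumptions 1–2 hold. Suppose that $\theta_n\to\theta$, and let $\tilde\theta_n$ be any parameters with $\|\tilde\Pi_n-\Pi_n\|\le r_n$, where $0<r_n\to0$. If $x$, respectively $(a,z)$, is $t$-linked at $\theta$, then*
$$\tilde h_n(x)-h_n(x)=O(r_n^{1-t}),\qquad\text{respectively}\qquad\tilde\Lambda_n(a,z)-\Lambda_n(a,z)=O(r_n^{1-t}).$$

**Proof.** Put $\delta_n(x)=\tilde h_n(x)-h_n(x)$. We suppress the argument $z$ of $\Lambda$.

*Step 1: consistency.* For a cell $(x,z)$, let
$$E_{n,x}(\zeta)=\tilde\Lambda_n(\zeta+\delta_n(x))-\Lambda_n(\zeta).$$
These functions are uniformly bounded on each $sT$, and $E_{n,x}(g(w)+h_n(x))=(\tilde\Pi_n-\Pi_n)(w,x,z)$. Since $h_n\to h$, Lemma 1(ii) shows that, for every $s\in(0,1)$,
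$$E_{n,x}=O(r_n^s)\quad\text{on a complex neighbourhood of }K(x,z).\tag{4.2}$$
By Lemma 2(iii) with $K=K(x,z)$, on each compact subset of $T$ the function $E_{n,x}$ is bounded by a constant times some positive power of $r_n$.

Now $1-\sum_j\Lambda_j(a)=P(\xi+\varepsilon\le-a)$. Hence, with $\tilde\xi_n\sim\tilde\mu_{n,z}$, the vector $\tilde\xi_n+\varepsilon+\delta_n(x)$ converges in law to $\xi+\varepsilon$. Two translates of one sequence can have the same limit law only if the translations differ by $o(1)$. So $\delta_n(x)-\delta_n(x')\to0$ whenever $(x,z)$ and $(x',z)$ are cells. Since $\delta_n(x_0)=0$, Assumption 1 gives $\delta_n(x)\to0$ for all $x$.

*Step 2: a path.* Fix a cell $(x_*,z)$ and a point $a_*\in K(x_*,z)$. Let $a$ be a real point in the component $U$ of $\{\omega_z<t\}$ that contains $a_*$. The holomorphic function $\Delta=\det D\Lambda$ has no real zeros. Removing the zero set of a nonzero holomorphic function leaves a domain connected. There is therefore a polygonal path $\Gamma$ from $a_*$ to $a$ in $U\setminus\{\Delta=0\}$. Choose $s\in(t,1)$ with
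$$s-\max_\Gamma\omega_z\ge1-t.\tag{4.3}$$
Let $O$ be an open neighbourhood of $\{\omega_z\le s\}$ with compact closure in $T$.

*Step 3: the change of coordinates.* Put $\bar\Lambda_n=\tilde\Lambda_n(\cdot+\delta_n(x_*))$ and $\Delta_n=\det D\Lambda_n$. By Step 1 and Cauchy's estimates, there is $c>0$ such that $\bar\Lambda_n-\Lambda_n$ and its derivative are $O(r_n^{4c})$ near $\overline O$. For $\zeta$ in
$$O_n=\{\zeta\in O:|\Delta_n(\zeta)|>r_n^c\},$$
consider the map
$$p\mapsto p-D\Lambda_n(\zeta)^{-1}\{\bar\Lambda_n(\zeta+p)-\Lambda_n(\zeta)\},\qquad|p|\le r_n^{2c}.$$
The inverse matrix is $O(r_n^{-c})$. So the map has derivative $O(r_n^c)$, and its value at zero is $O(r_n^{3c})$. For large $n$ it is a contraction of the ball. Its fixed point $p_n(\zeta)$ is holomorphic on $O_n$, being a uniform limit of holomorphic iterates, and
$$\bar\Lambda_n(\zeta+p_n(\zeta))=\Lambda_n(\zeta).\tag{4.4}$$
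Differentiating gives $\{I+O(r_n^c)\}(I+Dp_n)=I$. Hence $|Dp_n|\le1$ on $O_n$ for large $n$.

Near each $K(x,z)$, the determinant $\Delta_n$ is bounded away from zero. There, (4.4) and Step 1 give
$$-E_{n,x}(\zeta)=\{D\Lambda(\zeta)+o(1)\}\{p_n(\zeta)-\delta_n(x)+\delta_n(x_*)\}.$$
By (4.2),
$$p_n=\delta_n(x)-\delta_n(x_*)+O(r_n^s)\quad\text{on a complex neighbourhood of }K(x,z).\tag{4.5}$$
Differentiation removes the unknown constants, so $Dp_n=O(r_n^s)$ on all of $K(z)$.

*Step 4: propagation.* Fix an integer $m\ge1/c$. Define
$$F_n=\max\{|\Delta_n|^m|Dp_n|,\ 2^mr_n^s\}\quad\text{on }O_n,$$
and $F_n=2^mr_n^s$ on the rest of $O$. This function is constant on the open set $\{|\Delta_n|<2r_n^c\}$, so $\log F_n$ is psh on all of $O$. It is $O(1)$ on $O$ and $O(r_n^s)$ on $K(z)$. Lemma 2(iii) yields $F_n=O(r_n^{s-\omega_z})$ on $\{\omega_z<s\}$.

On $\Gamma$ the determinant $\Delta_n$ is bounded away from zero. By (4.3), $Dp_n=O(r_n^{1-t})$ there. Also $p_n(a_*)=O(r_n^s)$ by (4.5), and $s\ge1-t$. Integration along $\Gamma$ gives $p_n(a)=O(r_n^{1-t})$.

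If $K(x,z)\subset U$, take $a\in K(x,z)$ in (4.5) to obtain $\delta_n(x)-\delta_n(x_*)=O(r_n^{1-t})$. Summing along a chain proves the first claim. For the second, choose $x_*$ to be $t$-linked. By (4.4), $\Lambda_n(a)=\tilde\Lambda_n(a+\delta_n(x_*)+p_n(a))$, and $D\tilde\Lambda_n$ is uniformly bounded near $a$. ∎

The fit of least squares follows from the usual entropy bound for analytic functions (Kolmogorov and Tikhomirov, 1959).

**Lemma 4.** *Let Assumptions 1–2 hold and put $r_n=n^{-1/2}(\log n)^{J+1}$. Then $\sup_\theta P_\theta(\|\hat\Pi-\Pi\|>r_n)\to0$.*

**Proof.** In each cell, all candidate regression functions are holomorphic in $g(w)$ with a common bound on $T/2$. Cover the supports by finitely many small polydiscs. On each, a Taylor polynomial of degree $O(\log n)$ has error $o(1/n)$. Rounding its $O((\log n)^J)$ coefficients shows that the candidates have a $1/n$-net, in the supremum norm, of log cardinality $O((\log n)^{J+1})$.

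For $f$ in the net, $|Y-f|^2-|Y-\Pi|^2$ is bounded, has mean $\|f-\Pi\|^2$, and has variance at most $C\|f-\Pi\|^2$. If $\|f-\Pi\|\ge r_n/2$, Bernstein's inequality shows that its sample mean exceeds $r_n^2/8$ except with probability $e^{-cnr_n^2}$. By a union bound, this holds for all such $f$ with probability tending to one. For the net point nearest to $\hat\Pi$, the sample mean is at most $C/n$. That point is therefore within $r_n/2$ of $\Pi$. ∎

The next lemma constructs the pairs of models that give the lower bound. It uses the following result of Hörmander (1990, Theorem 4.4.2). Let $O\subset\mathbb C^J$ be open and pseudoconvex, for instance convex, and let $\Phi$ be psh on $O$. For every $\bar\partial$-closed $(0,1)$-form $f$ with $\int_O|f|^2e^{-\Phi}<\infty$, there is $u$ with $\bar\partial u=f$ and
$$\int_O|u|^2e^{-\Phi}(1+|\zeta|^2)^{-2}\le\int_O|f|^2e^{-\Phi}.\tag{4.6}$$

**Lemma 5.** *Let Assumptions 1–3 hold. Let $\psi=h(x)$ or $\psi=\Lambda(a,z)$, where $x$, respectively $(a,z)$, is not $t$-linked at $\theta$. For every $\gamma>(1-t)/2$ there are sequences $\theta_n,\tilde\theta_n\to\theta$ such that*
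$$\sup|\tilde\Pi_n-\Pi_n|=o(n^{-1/2}),\qquad n^\gamma|\psi(\tilde\theta_n)-\psi(\theta_n)|\to\infty,\tag{4.7}$$
*where the supremum is over the support of the regressors.*

**Proof.** Choose $\eta\in(0,t/4)$ with $1-t+4\eta<2\gamma$. Put
$$N=\tfrac12\log n,\qquad\delta_n=e^{-N(1-t+4\eta)},$$
so that $n^\gamma\delta_n\to\infty$. Fix a real unit vector $\iota$, and let $\mu^\circ$ have density proportional to $(1+|\xi|)^{-J-1}$.

Define $\theta_n$ by $h_n=h$ and $\mu_{n,z}=(1-1/N)\mu_z+\mu^\circ/N$. Let $\tilde h_n=h$ at $t$-linked values of $X$ and $\tilde h_n=h+\delta_n\iota$ at all others. We construct $\tilde\mu_{n,z}$ separately for each $z$.

*Step 1: the desired change in the surplus.* Let
$$H_n(\zeta)=-\int_0^{\delta_n}\iota\cdot\Lambda_n(\zeta-v\iota)\,dv.$$
This function is holomorphic on $T$ and is $O(\delta_n)$ on compact sets. By symmetry of $D\Lambda_n$,
$$\nabla H_n=\Lambda_n(\cdot-\delta_n\iota)-\Lambda_n.\tag{4.8}$$

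Let $U$ be the union of the $t$-linked components of $\{\omega_z<t\}$. The sets
$$Q_0=\{\omega_z\le t-\eta\}\cap U,\qquad Q_1=\{\omega_z\le t-\eta\}\setminus U$$
are compact and disjoint. A support $K(x',z)$ lies in $Q_0$ if $x'$ is $t$-linked, and in $Q_1$ otherwise. If $\psi=\Lambda(a,z)$ for the present $z$, then $a\notin U$, and we add $a$ to $Q_1$. In all other cases, let $a$ denote any point of $K(z)$.

Choose $\chi\in C_c^\infty(T)$ equal to 0 near $Q_0$ and to 1 near $Q_1$. Adding $\chi H_n$ to the surplus would hide the change in $h$ exactly. However, $\chi H_n$ is not holomorphic, so the result would not have the form (1.2).

*Step 2: a holomorphic substitute.* The support of $\bar\partial\chi$ is a compact subset of $\{\omega_z>t-\eta\}$ that avoids $a$ and $K(z)$. By continuity, there is $\kappa>1$ such that $\omega_z(\zeta/\kappa)\ge t-2\eta$ on this support and $\omega_z(\zeta/\kappa)\le\eta$ near $K(z)$. On the wider tube $\kappa T$, use the psh weight
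$$\Phi_n(\zeta)=2N\omega_z(\zeta/\kappa)-2\operatorname{Re}\sum_j\zeta_j^2+(2J+2)\log|\zeta-a|.$$
Extend $\chi H_n$ by zero. By (4.6), there is $u_n$ such that $F_n=\chi H_n-u_n$ is holomorphic on $\kappa T$ and
$$\int_{\kappa T}|u_n|^2e^{-\Phi_n}(1+|\zeta|^2)^{-2}\le C\delta_n^2e^{-2N(t-2\eta)}=Ce^{-2N(1+2\eta)}.\tag{4.9}$$

We draw three conclusions. First, near $K(z)$ the function $u_n$ is holomorphic and $e^{-\Phi_n}\ge ce^{-2N\eta}$. The mean value inequality and Cauchy's estimates give
$$\nabla u_n=O(e^{-N(1+\eta)})=o(n^{-1/2})\quad\text{on a fixed neighbourhood of }K(z).\tag{4.10}$$

Second, $u_n$ is holomorphic near $a$, and $|u_n|^2|\zeta-a|^{-2J-2}$ is integrable there. Its Taylor series has no constant or linear term, so
$$\nabla u_n(a)=0.\tag{4.11}$$

Third, since $\omega_z<1$, the full weight in (4.9) is at least $ce^{-2N}e^{|\operatorname{Re}\zeta|^2}$. As $\delta_n\le e^{-2N\eta}=n^{-\eta}$, it follows that $\int_{\kappa T}|F_n|^2e^{|\operatorname{Re}\zeta|^2}\le Cn^{-2\eta}$. For fixed $\kappa'\in(1,\kappa)$, the mean value inequality yields
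$$|F_n(\zeta)|\le Cn^{-\eta}e^{-|\operatorname{Re}\zeta|^2/4}\quad\text{on }\kappa'T.\tag{4.12}$$

*Step 3: the mixing distribution.* Let $\hat F_n(\lambda)=(2\pi)^{-J}\int_{\mathbb R^J}e^{-i\lambda\cdot b}F_n(b)\,db$. By (4.12), we may move the contour to $\mathbb R^J+iy$ for any $y\in\kappa'\Omega$. Optimizing over $y$ gives
$$|\partial^k\hat F_n(\lambda)|\le C_kn^{-\eta}e^{-\kappa'\sigma(\lambda)}.$$
We have $\kappa'>1$ and $\sigma(\lambda)\ge c|\lambda|$. By Assumption 3, every Schwartz seminorm of $\hat F_n/\varphi$ is therefore $O(n^{-\eta})$. The same holds for
$$q_n(\xi)=\int e^{-i\lambda\cdot\xi}\,\frac{\hat F_n(\lambda)}{\varphi(\lambda)}\,d\lambda,$$
and Fourier inversion gives $E\,q_n(-b-\varepsilon)=F_n(b)$ for real $b$.

Let $\mathcal D=\partial_1\cdots\partial_J(\partial_1+\dots+\partial_J)$. Since $\sum_j\partial_jM(b)=1-\prod_j1\{b_j\le0\}$ almost everywhere, the distribution $\mathcal DM$ is $(-1)^{J+1}$ times the unit mass at zero. Integration by parts gives $\int M(b+\xi)\mathcal Dq_n(\xi)\,d\xi=q_n(-b)$. Thus $\nu_n=\operatorname{Re}\mathcal Dq_n$ satisfies
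$$\int E\,M(b+\xi+\varepsilon)\,\nu_n(\xi)\,d\xi=\operatorname{Re}F_n(b).\tag{4.13}$$
Moreover, $\int\nu_n=0$ and $|\nu_n(\xi)|\le Cn^{-\eta}(1+|\xi|)^{-J-1}$. For large $n$ this bound lies below the density of $\mu^\circ/N$. Hence $\tilde\mu_{n,z}=\mu_{n,z}+\nu_n\,d\xi$ is a probability measure, and it tends to $\mu_z$ in total variation.

*Step 4: comparison of the models.* Differentiating (4.13) and using (2.1) gives $\tilde\Lambda_n=\Lambda_n+\operatorname{Re}\nabla F_n$ on $\mathbb R^J$. By (4.8) and (4.10), up to $o(n^{-1/2})$ this equals $\Lambda_n$ near the supports in $Q_0$ and $\Lambda_n(\cdot-\delta_n\iota)$ near those in $Q_1$. The definition of $\tilde h_n$ now gives the first part of (4.7).

If $\psi=h(x)$, the two values of $\psi$ differ by $\delta_n\iota$. If $\psi=\Lambda(a,z)$, then (4.11) gives $\tilde\Lambda_n(a)=\Lambda_n(a-\delta_n\iota)$. This differs from $\Lambda_n(a)$ by at least $c\delta_n$, because $D\Lambda(a)$ is nonsingular. ∎

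The bounds in Lemmas 3 and 5 match.

**Theorem 1.** *Under Assumptions 1–3, at every $\theta$, the optimal exponents for $h(x)$, $x\ne x_0$, and for $\Lambda(a,z)$, $a\in\mathbb R^J$, are*
$$\frac{1-\tau(x)}2\qquad\text{and}\qquad\frac{1-\tau(a,z)}2.$$
*Least squares attains every smaller exponent, and for this Assumptions 1–2 suffice.*

**Proof.** Write $\tau$ for the relevant level. If $0<\gamma<(1-\tau)/2$, choose $t>\tau$ with $\gamma<(1-t)/2$. Lemma 3 holds for every sequence $\tilde\theta_n$ within distance $r_n$, so its bound is uniform over such parameters. Lemma 4 then shows that least squares attains $\gamma$.

If $\tau>0$ and $\gamma>(1-\tau)/2$, choose $t\in(0,\tau)$ with $\gamma>(1-t)/2$. Lemma 5 provides sequences satisfying (4.7).

If $\gamma>1/2$, such sequences exist without Assumption 3. Take $\theta_n=\theta$ and $\gamma'\in(1/2,\gamma)$. Either move $h(x)$ by $n^{-\gamma'}$, or mix into $\mu_z$, with weight $n^{-\gamma'}$, a point mass at some $\xi$ with $L(a+\xi)\ne\Lambda(a,z)$.

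In each case, all $J+1$ choice probabilities are bounded away from zero on the support. By (4.7), the Kullback–Leibler divergence per observation is $o(1/n)$. The total variation distance between the laws of the two samples therefore tends to zero. By the second part of (4.7), no estimator has error $O_P(n^{-\gamma})$ along both sequences. ∎

To relate this to ordinary connectedness, define the *unavoidable gap*
$$d(x)=\min_{\text{chains to }x}\ \max_i\ \operatorname{dist}\big(K(x_{i-1},z_i),K(x_i,z_i)\big).$$

**Theorem 2.** *Let Assumptions 1–3 hold and let $x\ne x_0$.*

*(i) The optimal exponent for $h(x)$ is at most*
$$\frac1\pi\arcsin\frac1{\cosh(\pi d(x)/4R)}.\tag{4.14}$$
*It equals $1/2$ if and only if $d(x)=0$.*

*(ii) If some chain to $x$ has $\mathcal A(x_{i-1},z_i)\cap\mathcal A(x_i,z_i)\ne\emptyset$ for all $i$, then the exponent $1/2$ is itself attainable. This is the case whenever every set $\bigcup_{x'}\mathcal A(x',z)$ is connected.*

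**Proof.** (i) If $d(x)=0$, then $x$ is $t$-linked for every $t$, so $\tau(x)=0$.

Otherwise put $t=\underline\omega(d(x)/2)$. By Lemma 2(ii), the real part of any path in $\{\omega_z<t\}$ stays at distance less than $d(x)/2$ from $K(z)$. Two supports in the same component are thus joined by a sequence of supports with gaps smaller than $d(x)$. So $x$ is not $t$-linked, and $\tau(x)\ge t$. Theorem 1 gives (4.14), which is below $1/2$.

(ii) We correct least squares by one step, using the chain and one cube in each overlap. These choices remain valid on a neighbourhood of $\theta$.

Compute $\hat\theta$ from the first half of the sample. Put $\delta=\hat h-h_n$ and $\bar r_n=n^{-1/2+\eta}$, where $0<\eta<1/(4J)$. By Lemmas 1(ii), 3 and 4, with probability tending to one, $\delta=O(\bar r_n)$ along the chain, and $\hat\Pi-\Pi_n$ and its derivative in $g(w)$ are uniformly $O(\bar r_n)$. Condition on such a first half.

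Let $(x',z)$ and $(x'',z)$ be consecutive cells of the chain, and fix a closed cube $Q\subset\mathcal A(x',z)\cap\mathcal A(x'',z)$. In cell $(x',z)$, the mean of the residual $Y-\hat\Pi$ given $g(W)+\hat h(x')=a$ is
$$m_{x'}(a)=\Lambda_n(a-\delta(x'))-\hat\Lambda(a).$$
Its derivative is $O(\bar r_n)$ on $Q$, so $D\hat\Lambda=D\Lambda_n+O(\bar r_n)$ there. A Taylor expansion gives
$$\delta(x'')-\delta(x')=\Big(\int_QD\hat\Lambda\Big)^{-1}\int_Q(m_{x'}-m_{x''})+O(\bar r_n^2).\tag{4.15}$$

Split $Q$ into a number of equal subcubes of order $\sqrt n$. With probability tending to one, each contains the fitted indices of at least $c\sqrt n$ second-half observations from each of the two cells. Estimate $\int_Qm_{x'}$ by summing volume times average residual over the subcubes. Given the regressors, the variance is $O(1/n)$ and the bias is $O(\bar r_nn^{-1/(2J)})=o(n^{-1/2})$. The same applies to $x''$.

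Since $\bar r_n^2=o(n^{-1/2})$, (4.15) estimates $\delta(x'')-\delta(x')$ with error $O_P(n^{-1/2})$. Sum along the chain and subtract the result from $\hat h(x)$.

Finally, if a finite union of open sets is connected, any two of them are joined by a sequence of overlaps. With Assumption 1, this gives the required chain. ∎

## 5. Applications

### 5.1. Mixed logit

Put $y_0=0$ and
$$\Omega=\{y:|y_j-y_k|<\pi\text{ for }0\le j,k\le J\},$$
so that $R=\pi\sqrt J$. On $sT$, the numbers $1,e^{\zeta_1},\dots,e^{\zeta_J}$ lie in a sector of opening $s\pi$. The modulus of their sum is at least $\cos(s\pi/2)$ times the sum of their moduli. Hence $|L_j|\le1/\cos(s\pi/2)$. On $\mathbb R^J$, the matrix $DL=\operatorname{diag}(L)-LL^{\top}$ is positive definite. This verifies Assumption 2.

With $\lambda_0=-\sum_{j\ge1}\lambda_j$, we have
$$\varphi(\lambda)=\prod_{j=0}^J\Gamma(1-i\lambda_j),\qquad\sigma(\lambda)=\frac\pi2\sum_{j=0}^J|\lambda_j|.$$
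For real $v$, $|\Gamma(1-iv)|^{-2}=\sinh(\pi v)/(\pi v)\le e^{\pi|v|}$. The derivatives of $\log\Gamma(1-iv)$ grow at most logarithmically. This verifies Assumption 3.

**Corollary 1.** *Under Assumption 1, Theorems 1 and 2 apply to the mixed logit model of Section 2.1. The optimal exponent for $h(x)$, $x\ne x_0$, is at most*
$$\frac1\pi\arcsin\frac1{\cosh(d(x)/4\sqrt J)}.$$

The models constructed in Lemma 5 are additive random utility models with positive error densities and injective choice probabilities. The lower bound therefore carries over to every larger class, including FK's perturbed utility models and their general model (1.1).

### 5.2. Binary choice with two groups

**Corollary 2.** *In the mixed logit model under Assumption 1, let $J=1$, let $X\in\{x_0,x_1\}$, and let there be no controls. Suppose that both index supports have length $\ell$ and are separated by a gap $d>0$. Put $\alpha=\cosh(d/4)$, $\beta=\cosh((d+2\ell)/4)$ and*
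$$I(v)=\int_0^v\frac{du}{\sqrt{(\alpha^2-u^2)(\beta^2-u^2)}}.$$
*The optimal exponent for $h(x_1)$ is $I(1)/\{2I(\alpha)\}$.*

**Proof.** Centre the gap at zero. The function $\cosh(\zeta/2)$ maps the strip $T$ into the right half-plane, and the preimage of $[\alpha,\beta]$ is the support $K$.

The Schwarz–Christoffel integral $I$ maps the first quadrant onto a rectangle. By reflection, $1-\operatorname{Re}I/I(\alpha)$ is harmonic on the right half-plane outside $[\alpha,\beta]$. It equals 0 on that segment, and 1 on the imaginary axis and at infinity. Its composition with $\cosh(\zeta/2)$ is admissible in (3.1), and it dominates every admissible function by the maximum principle. Hence
$$\omega_K(\zeta)=1-\frac{\operatorname{Re}I(\cosh(\zeta/2))}{I(\alpha)}.$$
On the real segment across the gap, $\omega_K\le\omega_K(0)$. Every path between the two supports meets the imaginary axis. There $\cosh(\zeta/2)\in(0,1]$, so $\omega_K\ge\omega_K(0)$. Thus $\tau(x_1)=\omega_K(0)=1-I(1)/I(\alpha)$. ∎

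As $\ell\to\infty$ the exponent tends to $\pi^{-1}\arcsin(1/\alpha)$, so (4.14) is sharp for the binary logit kernel. Rounded values are as follows.

| Gap $d$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| $\ell=1$ | 0.40 | 0.32 | 0.20 | 0.08 |
| $\ell\to\infty$ | 0.42 | 0.35 | 0.22 | 0.09 |

Extending these supports away from the gap helps little. Fitting the two groups jointly, on the other hand, matters a good deal. For a support in $(-\infty,0]$, the function $\frac2\pi\operatorname{Re}\arccos e^{-\zeta/2}$ is admissible in (3.1). By Theorem 1, one group alone can extrapolate its choice probability to the middle of the gap with exponent at most $\pi^{-1}\arcsin e^{-d/4}$. For $d=4$ and $\ell=1$ this bound is 0.12, whereas the exponent for $h(x_1)$ is 0.20.

### 5.3. Mixed probit

**Corollary 3.** *In the mixed probit model of Section 2.2 under Assumption 1, the optimal exponent is $1/2$ for every $h(x)$, $x\ne x_0$, and every $\Lambda(a,z)$. Least squares attains every smaller exponent.*

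**Proof.** Each $L_j(a)$ is the integral of the $N(a,\Sigma)$ density over a fixed cone. It is therefore entire, with $|L_j(a+iy)|\le\exp(y^\top\Sigma^{-1}y/2)$. On $\mathbb R^J$ the symmetric matrix $DL$ has negative off-diagonal entries and positive column sums, so it is positive definite. Assumption 2 thus holds when $\Omega$ is a ball of any radius $R$.

As $R\to\infty$, the functions $\omega_z$ decrease to a bounded psh function on $\mathbb C^J$. Such a function is constant, and this one vanishes on $K(z)$. By Dini's theorem, the convergence to zero is uniform on compact sets. Hence $\tau(x)$ and $\tau(a,z)$ tend to zero.

The estimator does not depend on $R$, so it attains every exponent below $1/2$ by Theorem 1. The proof of that theorem excludes exponents above $1/2$ without using Assumption 3. ∎

## 6. Conclusion

In the mixed logit models studied here, connectedness can be dropped from FK's identification theorem, but a gap that cannot be bypassed always slows estimation by a power of $n$. The power is found by applying their chaining argument to the sublevel sets of an extremal function of the support.

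Our results determine exponents and leave factors of order $n^{o(1)}$ open. In particular, they do not decide whether the exact rate $n^{-1/2}$ is attainable when supports touch without overlapping. Continuously distributed $X$ or $Z$, and the computation of the estimator, also remain to be studied.
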